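# Races in A(DP)²SGD: Tight Privacy Bounds under Data-Dependent Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous training, races between workers decide the order of the updates, the averaging partners and the staleness of the gradients. Running times depend on the data, so races can carry private information into the weights even when nobody observes a clock. We ask how much a scheduler can write into the model trained by A(DP)²SGD, the private algorithm of Xu, Zhang and Wang.

For smooth non-convex losses, we bound the Rényi divergence between the final averaged models under any two schedulers of bounded lag that complete the same jobs. The schedulers may see the data, the models and all past noise. In the usual regime of private training, the bound has no explicit dependence on the dimension, whereas the leakage of the trajectory grows with it. Matching lower bounds show that races can break privacy, and that part of the leakage does not decrease with the noise level. With a small enough learning rate, the released model keeps the privacy and utility of synchronous training, up to constants, however the timing depends on the data.

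## 1 Introduction

Distributed learning fits one model to data held by $K$ workers by solving

$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w):=\frac1K\sum_{k=1}^K F_k(\mathbf w),$$

where $F_k$ is the average loss on the records of worker $k$. Asynchronous decentralized parallel SGD [2] does so without a server or a barrier. Xu, Zhang and Wang [1] add Gaussian noise to its gradients and call the result A(DP)²SGD. They find that its accuracy is close to that of synchronous SGD (SYNC) at the same noise level, and they assign both algorithms the same privacy budget.

On one hand, the algorithm is fast because it accepts whatever schedule the hardware produces. On the other hand, its privacy proof compares neighboring datasets at the same model, which presumes that a record cannot affect which model is read. Yet one long utterance in a speech corpus can slow its worker and change the outcome of later races. The gradients of all the other records are then evaluated at different points.

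This raises a question: *can one tell from the trained model how it was scheduled?* Let $h=\eta/K$ be the learning rate of the averaged model, $T$ the number of updates and $\sigma$ the noise level. Let gradients be bounded by $G$ and $L$-Lipschitz. The *lag* $\nu$, defined in Section 3, extends maximal staleness to gossip and reordering. Our contributions are as follows.

- **Upper bound.** Changing the scheduler moves the law of the final model by $\mathcal O(\mu)$ in total variation, where
$$\mu:=hL\nu\sqrt{d\,(\log 2T+hLT)+T\,(G^2/\sigma^2+\log M)}.\tag{1}$$
Here $M$ is the number of noise-dependent choices available per iteration. Dependence on the data is unrestricted. The bound extends to Rényi divergence and needs neither convexity nor third derivatives.
- **Privacy and utility.** The guarantees of SYNC transfer to A(DP)²SGD under data-dependent timing. With $N$ records, $M=1$ and the usual noise levels, the worst-case threshold for timing to be harmless is $hL\nu\asymp1/N$.
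- **Lower bounds.** Each of $hL\nu\sqrt d$, $hL\nu\sqrt T\,G/\sigma$ and $hL\nu\sqrt T$ is attained. The trajectory already reveals the schedule once $hL\sqrt{\nu dT}$ is large, so no step-by-step composition argument can give (1).

## 2 Related Work

### 2.1 Differential Privacy

**Definition 1 ([3, 4]).** Let $P,Q$ denote the output laws of a mechanism on any two datasets differing in one record. The mechanism is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. It is $(\alpha,\epsilon)$-RDP if
$$D_\alpha(P\|Q):=\tfrac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha\le\epsilon .$$

We use the following facts from Mironov [4]. A Gaussian mechanism with sensitivity $s$ and variance $v$ is $(\alpha,\alpha s^2/2v)$-RDP. RDP parameters add under adaptive composition. An $(\alpha,\epsilon)$-RDP mechanism is $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP. Finally, for $\alpha\ge2$,
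$$D_\alpha(P\|R)\le\tfrac32D_{2\alpha}(P\|Q)+D_{2\alpha}(Q\|R).\tag{2}$$

Work on timing attacks against DP [5, 6] studies observers who measure running time. Our observer sees only the weights. That races can turn timing into values is a classical observation in information-flow security [7]. Other side channels of learning systems are studied in [8].

### 2.2 Differentially Private Distributed Learning

Analyses of private asynchronous or decentralized learning [1, 9–12] fix the schedule or draw it independently of the data. Adversarial schedulers have been studied for the convergence of SGD [13], and delays for Langevin sampling [14]. We know of no earlier quantitative bound on what a data-dependent schedule reveals through the trained model.

The closest techniques come from sampling. Mou et al. [15] and Altschuler and Chewi [16] improve on trajectory-level bounds for the Langevin algorithm under third-order smoothness. Pedrotti and Whalley [17] need no such smoothness for the Wasserstein bias with strongly log-concave targets. They show that local errors cancel at stationarity.

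We need a similar cancellation for a process that is non-convex, non-stationary, non-Markovian and adversarially steered. We obtain it from a forward–backward martingale decomposition in the style of Lyons and Zheng [19], a device also used by Shaposhnikov [20]. We then use an auxiliary shifted process, an idea from [18, 16].

## 3 A(DP)²SGD with a Scheduler

A run executes $T$ *jobs*, numbered $0,\dots,T-1$. Job $j$ consists of a worker and one of its mini-batches, with mean gradient $g_j(\mathbf w)$. The job list may be random, but it is drawn before the run. Since [1] sums over a batch of size $B$, its $\eta B$ and $\sigma/B$ are our $\eta$ and $\sigma$.

**Algorithm 1 (logical view).** Start all local models $\mathbf W^0=[\mathbf w_1^0,\dots,\mathbf w_K^0]$ at $\mathbf w^0$. For $t=0,\dots,T-1$:

- **Schedule.** The scheduler picks an unexecuted job $\pi(t)$, whose worker is $k^t$. It also picks a doubly stochastic matrix $\mathbf A_t$ and a read time $r_t\in\{0,\frac12,1,\dots,t+\frac12\}$.
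- **Average.** Set $\mathbf W^{t+1/2}=\mathbf W^t\mathbf A_t$.
- **Read.** Set $\hat{\mathbf w}^t=\mathbf w_{k^t}^{r_t}$.
- **Update.** Draw $\mathbf n^t\sim\mathcal N(0,\sigma^2\mathbf I)$. Obtain $\mathbf W^{t+1}$ by subtracting $\eta(g_{\pi(t)}(\hat{\mathbf w}^t)+\mathbf n^t)$ from column $k^t$ of $\mathbf W^{t+1/2}$.

The output is $\theta^T$, where $\theta^t=\frac1K\sum_k\mathbf w_k^t$.

Averaging preserves $\theta^t$, and local models are linear in past updates. Hence
$$\theta^{t+1}=\theta^t-h\big(g_{\pi(t)}(\hat{\mathbf w}^t)+\mathbf n^t\big),\qquad \hat{\mathbf w}^t=\theta^t+\sum_{s<t}c_{t,s}(\theta^{s+1}-\theta^s),\tag{3}$$
where the scalars $c_{t,s}$ depend only on the scheduler's choices up to iteration $t$. An update that has not reached the reader has $c_{t,s}=-1$. A fully mixed update has $c_{t,s}=0$.

**Definition 2 (Lag).** An execution has lag at most $\nu\in\{1,2,\dots\}$ if, for every $t$,
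$$|\pi(t)-t|\le\nu,\qquad\sum_{s<t}c_{t,s}^2\le\nu,\qquad|c_{t,s}|\le T^{-2}\ \text{ for }s<t-\nu .$$

SYNC executes the list in order, in rounds of $K$ jobs that all read the average at the start of the round. Its lag is at most $K$.

## 4 Theoretical Analysis

We first compare schedulers on one dataset and then compare datasets. Throughout, $C$ is a sufficiently large absolute constant that may change from line to line, and $|\cdot|$ is the Euclidean norm. Proofs are in the appendices.

### 4.1 Indistinguishability Guarantee

**Assumption 1 (Gradients).** Every $g_j$ is $L$-Lipschitz and satisfies $|g_j|\le G$.

This holds for the Lipschitz smooth losses of [1]. It also holds for clipped gradients of smooth losses.

**Assumption 2 ($(\nu,M)$-scheduler).**

1. (Adaptivity.) At iteration $t$, the scheduler selects a symbol $i_t\in[M]$ as a function of $\mathbf n^0,\dots,\mathbf n^{t-1}$. Its choices at that iteration are functions of $i_0,\dots,i_t$. All these functions may depend arbitrarily on the data, the job list and private coins.
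2. (Bounded lag.) Every execution has lag at most $\nu$.

The case $M=1$ already allows arbitrary dependence on the data. A scheduler that inspects all models before choosing the worker, one averaging partner and a read time $r_t\ge t-\tau$ has $M\le K^2(2\tau+2)$.

**Theorem 1.** *Suppose Assumption 1 holds and $hL\nu\le1$. Let $P,P'$ be the laws of $\theta^T$ under two $(\nu,M)$-schedulers with the same job list. With $\mu$ as in (1),*
$$\mathrm{TV}(P,P')\le C\mu,\qquad D_\alpha(P\|P')\le C\alpha\mu^2\quad\text{for }2\le\alpha\le\frac{\sqrt d}{C\mu}.$$

In particular, when $\nu\ge K$ and $\mu$ is small, no test separates the output of A(DP)²SGD from that of SYNC. The random schedules of [1] have bounded lag with high probability.

**Proposition 1.** *Let jobs be executed in list order, and let the pairs $(k^t,\mathbf A_t)$ be independent across $t$. Suppose $\Pr(k^t=k)\le p_{\max}$ for all $k$, and $\lambda_2(\mathbb E[\mathbf A_t^\top\mathbf A_t])\le\rho<1$. With probability at least $1-\delta$, all choices of read times $r_t\ge t-\tau$ give lag at most*
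$$\tau+CK^2\Big(1+\frac{p_{\max}}{1-\rho}\Big)\log\frac{2KT}\delta .$$

### 4.2 Privacy Guarantee

The *full-batch setting* means that each worker holds $n$ records, $N=Kn$, and every round of the list contains one full-batch job per worker. Each record's loss is $G$-Lipschitz and $L$-smooth.

**Theorem 2 (Privacy Guarantee).** *Suppose Assumption 1 holds, $K\le\nu\le1/(hL)$ and $2\le\alpha\le\sqrt d/(C\mu)$. Let each dataset have its own $(\nu,M)$-scheduler. If the output of SYNC is $(4\alpha,\epsilon_0)$-RDP, then $\theta^T$ is $(\alpha,\frac32\epsilon_0+C\alpha\mu^2)$-RDP. In the full-batch setting, its RDP parameter is at most*
$$\frac{12\alpha TG^2}{N^2\sigma^2}+C\alpha\mu^2 .$$

Any subsampling bound for SYNC can be used as $\epsilon_0$.

**Remark 1.** Private training is usually run with $\sigma^2d\,(hL+\frac{\log 2T}T)\le G^2$. The first term is the noise term of the convergence bound, and $G^2$ is the trivial bound on the squared gradient. The second term corresponds, up to logarithms, to $N\epsilon\gtrsim\sqrt d$. In this regime
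$$\mu\asymp hL\nu\sqrt{T(G^2/\sigma^2+\log M)}.$$
For $M=1$, control of the schedule is therefore worth as much as changing $hL\nu N$ records.

**Remark 2.** The job list must not depend on timing. Suppose two workers have opposite constant gradients of norm $G$. Moving $r$ jobs from one to the other shifts the output by $2rG/(\sigma\sqrt T)$ standard deviations, whatever the learning rate. The global counter in the implementation of [1] should thus be replaced by per-worker quotas. A stale synchronous rule [21] can enforce the bound on $|\pi(t)-t|$.

The utility rate stated in Proposition 2 of [1] can now be reached under data-dependent timing.

**Proposition 2 (Utility Guarantee).** *In the full-batch setting, let $F(\mathbf w^0)-\inf F\le F_0$, $\nu\ge K$, $0<\epsilon\le1$ and $\lambda:=\log(1/\delta)\in[1,d]$. Set*
$$\sigma=\frac{12G\sqrt{T\lambda}}{N\epsilon},\qquad\Lambda=\frac{N\epsilon\sqrt{LF_0}}{12G\sqrt{d\lambda}},\qquad h=\frac\Lambda{LT},$$
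*where $T$ is a multiple of $K$ satisfying*
$$T\ge C\nu\Lambda\Big(N+\frac{\sqrt{\lambda d(\Lambda+\log2T)}}\epsilon+\frac{\nu\Lambda\lambda\log M}{\epsilon^2}\Big).\tag{4}$$
*Before the run, truncate the list after a number of rounds uniform on $\{0,\dots,T/K-1\}$. Under any data-dependent $(\nu,M)$-scheduler, the output $\tilde\theta$ is $(\epsilon,\delta)$-DP and*
$$\mathbb E|\nabla F(\tilde\theta)|^2\le\frac{100\,G\sqrt{LF_0d\lambda}}{N\epsilon}+\delta G^2 .$$

## 5 Lower Bounds

We compare SYNC with other schedulers in four cases. Jobs are assigned to the workers cyclically and are never reordered.

**Theorem 3.** *Let $8\mid K$, $K\mid T$, $T\ge CK$, $hLK\le1/C$ and*
$$G^2\ge C\sigma^2\Big(\frac1T+hL\Big(d+\log\frac T{hL}\Big)\Big).\tag{5}$$
*For each row below, there are $G$-Lipschitz, $L$-smooth losses and an $(8K,M)$-scheduler whose total variation distance from SYNC is at least the stated value.*

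| Case | Observed | $M$ | Lower bound |
|---|---|---|---|
| I | $\theta^T$ | 1 | $C^{-1}\min\{1,\ hLK\sqrt d\}$ |
| II | $\theta^T$ | 1 | $C^{-1}\min\{1,\ hLK\sqrt T\,G/\sigma\}$ |
| III | $\theta^T$ | 2 | $C^{-1}\min\{1,\ hLK\sqrt T\}$ |
| IV | $\theta^0,\dots,\theta^T$ | 1 | $1-\exp(-h^2L^2KdT/64)-1/T$ |

**Case I: Staleness changes the variance.** For a convex loss, staler reads leave slightly more noise in every coordinate. In high dimension, the norm of the model reveals this.

**Case II: Staleness creates a drift.** Gradients that cancel at a common point fail to cancel when evaluated in sequence.

**Case III: Selective delivery.** The scheduler delivers an update early only if its noise points in a chosen direction. As in Case I, the signal scales with the noise, so increasing $\sigma$ within (5) does not help.

**Case IV: Releasing checkpoints.** The trajectory pays for the dimension in every round.

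These are also privacy lower bounds. Take two records with the same loss function, and let one trigger SYNC and the other the second scheduler. Then $(\epsilon,\delta)$-DP forces $e^\epsilon-1+\delta$ to be at least the tabulated value, however large the dataset is.

**Summary.** Under (5), the term $dhLT$ in (1) is dominated by $TG^2/\sigma^2$. For $M\in\{1,2\}$, Cases I–III therefore match the total variation bound of Theorem 1, apart from $\sqrt{\log2T}$ on the term $\sqrt d$. They match it up to an absolute constant when $TG^2/\sigma^2\ge d\log2T$.

## 6 Conclusion

Data-dependent races leak through the model trained by A(DP)²SGD, and we have determined the worst-case size of this leak. The final model can reveal far less than the trajectory, even against a scheduler that watches the whole run. Our guarantee covers the released average and not the messages seen by workers. Our lower bounds range over schedules of a given lag. Sharp rates for a specific topology, and the necessity of the factors $\log 2T$ and $\log M$, remain open.

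## Broader Impact Statement

Privacy budgets reported for asynchronous training can be too small when running time depends on the records. Fixed job quotas, bounded lag and a small learning rate limit the discrepancy. Our constants are not optimized for numerical accounting.

## A Proofs of Theorem 1

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We use a standard consequence of a net argument: for $X\in\mathbb R^d$ and $p\ge1$,
$$\mathbb Ee^{\langle v,X\rangle}\le e^{s^2|v|^2/2}\ \text{ for all }v\quad\Longrightarrow\quad\|X\|_p\le Cs\sqrt{d+p}.\tag{6}$$

### A.1 Cancellation along a random walk

**Lemma 1.** *Let $\zeta_0,\zeta_1,\dots$ be independent $\mathcal N(0,\mathbf I_d)$ vectors. Put $X_t=\sum_{s<t}\zeta_s$ and $\Gamma_t=\sum_{(t-\nu)_+\le s<t}c_{t,s}\zeta_s$, with deterministic coefficients satisfying $\sum_sc_{t,s}^2\le\nu$. For 1-Lipschitz maps $\varphi_t:\mathbb R^d\to\mathbb R^d$ and $p\ge1$,*
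$$\Big\|\sum_{t<m}\big[\varphi_t(X_t+\Gamma_t)-\varphi_t(X_t)\big]\Big\|_p\le C\nu\sqrt{m(d+p)}.$$

*Proof.* By mollification, we may assume that each $\varphi_t$ is $C^1$. There are at most $\min\{m,2\nu\}\le\sqrt{2m\nu}$ terms with $t<2\nu$. Each has norm at most $\|\Gamma_t\|_p\le C\sqrt{\nu(d+p)}$, so together they satisfy the bound.

For $t\ge2\nu$, the term equals $\int_0^1H_t\Gamma_t\,d\lambda$. Here $H_t$ is the Jacobian of $\varphi_t$ at $z_t=X_t+\lambda\Gamma_t$, and its operator norm is at most 1. By Minkowski's inequality, it suffices to treat a fixed $\lambda$. Put
$$Y_t=X_{t-\nu}-X_{t-2\nu},\qquad\beta_t=\frac1\nu\sum_sc_{t,s}(1+\lambda c_{t,s}).$$
Cauchy–Schwarz gives $\sum_s|c_{t,s}|\le\nu$, so $|\beta_t|\le2$. Decompose
$$\Gamma_t=\underbrace{\Gamma_t-\beta_tY_t}_{U_t}+\underbrace{\beta_t\Big(Y_t-\frac\nu{t-\nu}X_{t-\nu}\Big)}_{U'_t}+\frac{\beta_t\nu}{t-\nu}X_{t-\nu}.$$
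Both $U_t$ and $U_t'$ are centered Gaussian vectors with covariance at most $5\nu\mathbf I$.

*Forward part.* The choice of $\beta_t$ makes $U_t$ uncorrelated with $z_t$. Also, $U_t$ involves only $\zeta_s$ with $t-2\nu\le s<t$. It is therefore independent of $(z_t,(\zeta_s)_{s<t-2\nu})$. This collection determines $H_t$ and every $H_{t'}U_{t'}$ with $t'\le t-2\nu$.

*Backward part.* The vector $U'_t$ is uncorrelated with $X_{t-\nu}$ and involves only $\zeta_s$ with $s<t-\nu$. It is therefore independent of $(X_r)_{r\ge t-\nu}$. This collection determines $H_t$ and every $H_{t'}U'_{t'}$ with $t'\ge t+2\nu$.

Fix a residue class modulo $2\nu$. It has at most $m/(2\nu)$ indices in $[2\nu,m)$. Integrate out the terms of $\sum H_tU_t$ over this class, starting from the largest index. This shows that the sum satisfies the hypothesis of (6) with $s^2=5m/2$. The same holds for $\sum H_tU'_t$, starting from the smallest index. Summing over the $2\nu$ classes gives $C\nu\sqrt{m(d+p)}$.

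The third part contributes at most $\sum_{2\nu\le t<m}C\nu\sqrt{(d+p)/(t-\nu)}\le C\nu\sqrt{m(d+p)}$. ∎

### A.2 Adding the gradients and the scheduler

The quantity $\exp((\alpha-1)D_\alpha)$ is jointly convex. We may therefore fix the job list and the scheduler's coins. Let $\mathbb P$ be the law of the noise, and put
$$\gamma_t=-\mathbf n^t/\sigma,\quad b_t=g_{\pi(t)},\quad\zeta_t=\frac{\theta^{t+1}-\theta^t}{h\sigma},\quad\kappa=\frac{G^2}{\sigma^2}+\log M,\quad a=hL\nu\sigma .$$
Let $\mathcal F_t$ be generated by $\gamma_0,\dots,\gamma_{t-1}$.

We compare the run with a reference rule under which job $j$ reads exactly the updates of the jobs $i<j-2\nu$. Since $|\pi(t)-t|\le\nu$, all these jobs are executed before job $j$. In execution order, the coefficients of this rule are
$$c^*_{t,s}=\mathbf 1\{\pi(s)<\pi(t)-2\nu\}-1\qquad(s<t).$$
They lie in $\{-1,0\}$ and vanish for $s<t-4\nu$. Define
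$$\check{\mathbf w}^t=\theta^t+h\sigma\sum_{s<t}c^*_{t,s}\zeta_s,\qquad e_t=b_t(\check{\mathbf w}^t)-b_t(\hat{\mathbf w}^t).$$
Then $e_t$ is $\mathcal F_t$-measurable and $|e_t|\le2G$.

**Lemma 2.** *Let $\mathbb P'$ be a measure under which each $\zeta_t$, given $\mathcal F_t$, has law $\mathcal N(\psi_t,\mathbf I)$ with $|\psi_t|\le9G/\sigma$. Let $p\ge1$, $m\ge\nu$, and let $I$ be an interval of at most $m$ iterations. Under $\mathbb P'$,*
$$\Big\|\sum_{t\in I}e_t\Big\|_p^2\le Ca^2m(d+p+m\kappa),\qquad\|e_t\|_p^2\le\frac{Ca^2}\nu(d+p+\nu\kappa).$$

*Proof.* Add and subtract $b_t(\theta^t)$. It suffices to treat the terms
$$b_t\Big(\theta^t+h\sigma\sum_sc_{t,s}\zeta_s\Big)-b_t(\theta^t),$$
and the same terms with $c^*$ in place of $c$.

Delete the coefficients with $s<t-4\nu$. This changes a term by at most $hL\sigma T^{-2}\sum_s|\zeta_s|$, whose $L^p$ norm is at most $ChL\sigma T^{-1}\sqrt{d+p+\kappa}$. Even summed over all $t$, this is within both bounds. Let $S$ be the sum of the truncated terms over $I=[t_0,t_1)$.

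The window $[r,t_1)$ with $r=(t_0-4\nu)_+$ has length at most $5m$. Remove the drift on this window by setting
$$\frac{d\mathbb Q}{d\mathbb P'}=\exp\sum_{r\le t<t_1}\Big(-\langle\psi_t,\zeta_t\rangle+\tfrac12|\psi_t|^2\Big).$$
Under $\mathbb Q$, the $\zeta_t$ in the window are independent standard Gaussians, independent of $\mathcal F_r$. The bound on $\psi_t$ gives $\mathbb E_{\mathbb Q}(d\mathbb P'/d\mathbb Q)^2\le e^{CmG^2/\sigma^2}$.

Given $\mathcal F_r$, the scheduler can produce at most $M^{5m}$ symbol sequences in the window. Each sequence fixes the maps $b_t$ and the coefficients. For each one, apply Lemma 1 with $4\nu$ in place of $\nu$ and with time starting at $r$. Take $\varphi_t(x)=b_t(\theta^r+h\sigma x)/(hL\sigma)$ for $t\in I$, and $\varphi_t=0$ otherwise. Summing over the sequences gives, for $q\ge1$,
$$\mathbb E_{\mathbb Q}|S|^{2q}\le M^{5m}\big(Ca\sqrt{m(d+q)}\big)^{2q}.$$
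By Cauchy–Schwarz,
$$\|S\|_{L^q(\mathbb P')}\le Ce^{Cm\kappa/q}\,a\sqrt{m(d+q)}.$$
Taking $q=p+m\kappa\ge p$ proves the first claim.

For the second, repeat the argument with $I=\{t\}$ and $m=\nu$. In place of Lemma 1, use $\|\Gamma_t\|_{2q}\le C\sqrt{\nu(d+q)}$. ∎

### A.3 Absorbing the errors into the noise

**Step 1: Blocks.** Let $\ell=\lfloor1/(hL)\rfloor\ge\nu$, $m_1=\nu$ and $m_{j+1}=\min\{2m_j,\ell\}$. Going backwards from $T$, split $[0,T)$ into intervals $I_1,\dots,I_J$ of lengths $m_1,m_2,\dots$, truncating the earliest interval $I_J$ at zero. Then $J\le C(\log2T+hLT)$.

Let $S_j=\sum_{t\in I_j}e_t$ and $S_{J+1}=0$. We spread the error of each block over the block that follows it in time, and absorb the errors of the final block immediately:
$$v_t=\frac{S_{j+1}}{m_j}+\mathbf 1\{j=1\}\,e_t\quad(t\in I_j),\qquad R_t=\sum_{s<t}(e_s-v_s).$$
Then $v_t$ is $\mathcal F_t$-measurable, $|v_t|\le6G$ and $R_0=R_T=0$. For $t\in I_j$, the vector $R_t$ is a fraction of $S_{j+1}$ plus, if $j>1$, a sum of the $e_s$ over an initial part of $I_j$.

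**Step 2: The shifted process.** Define
$$Z^t=\theta^t-hR_t,\qquad\hat Z^t=Z^t+\sum_{s<t}c^*_{t,s}(Z^{s+1}-Z^s),\qquad\sigma u_t=v_t+b_t(\hat Z^t)-b_t(\check{\mathbf w}^t).$$
Then $Z^T=\theta^T$, the vector $u_t$ is $\mathcal F_t$-measurable, and $|u_t|\le8G/\sigma$. Substituting into (3) gives
$$Z^{t+1}-Z^t=-hb_t(\hat Z^t)+h\sigma\tilde\gamma_t,\qquad\tilde\gamma_t:=\gamma_t+u_t.\tag{7}$$
Put $V=\sum_t|u_t|^2$ and
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\exp\Big(-\sum_t\langle u_t,\gamma_t\rangle-V/2\Big).$$
Under $\tilde{\mathbb P}$, each $\tilde\gamma_t$ is standard Gaussian given $\mathcal F_t$. Since $\zeta_t=\gamma_t-b_t(\hat{\mathbf w}^t)/\sigma$, Lemma 2 applies under both $\mathbb P$ and $\tilde{\mathbb P}$.

**Step 3: Under $\tilde{\mathbb P}$, the scheduler has no effect.** Index the noise by jobs, setting $\chi_j=\tilde\gamma_{\pi^{-1}(j)}$. The following is the predictable sampling argument (cf. [22]). For fixed vectors $x_j$, the process
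$$\exp\sum_{s<t}\Big(\mathrm i\langle x_{\pi(s)},\tilde\gamma_s\rangle+\tfrac12|x_{\pi(s)}|^2\Big)$$
is a bounded $\tilde{\mathbb P}$-martingale, because $\pi(s)$ is $\mathcal F_s$-measurable. Taking its expectation at $t=T$ shows that the $\chi_j$ are independent standard Gaussians.

By (7), the increment $\Delta_j$ of $Z$ made by job $j$ satisfies
$$\Delta_j=-hg_j\Big(\mathbf w^0+\sum_{i<j-2\nu}\Delta_i\Big)+h\sigma\chi_j .$$
Hence the $\tilde{\mathbb P}$-law $\Pi$ of $\theta^T=\mathbf w^0+\sum_j\Delta_j$ is the same for all $(\nu,M)$-schedulers.

**Step 4: The size of the shift.** We have
$$\hat Z^t-\check{\mathbf w}^t=-hR_t-h\sum_sc^*_{t,s}(e_s-v_s).$$
Each row and each column of $c^*$ has at most $4\nu$ nonzero entries. The Lipschitz property, Cauchy–Schwarz and $hL\nu\le1$ therefore give
$$\sigma^2V\le C\sum_t\Big(|v_t|^2+(hL)^2|R_t|^2+(hL\nu)^2|e_t|^2\Big).$$
Under either measure, Lemma 2 yields
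$$\begin{aligned}
\sum_t\|v_t\|_p^2&\le2\sum_{j<J}\frac{\|S_{j+1}\|_p^2}{m_j}+2\sum_{t\in I_1}\|e_t\|_p^2\le Ca^2\big(J(d+p)+T\kappa\big),\\
(hL)^2\|R_t\|_p^2&\le Ca^2(hL)^2\ell(d+p+\ell\kappa)\le Ca^2\big(hL(d+p)+\kappa\big),\\
(hL\nu)^2\|e_t\|_p^2&\le Ca^2(hL)^2\nu(d+p+\nu\kappa)\le Ca^2\big(hL(d+p)+\kappa\big).
\end{aligned}$$
Taking $p=2k$ and using Minkowski's inequality, we get $\|V\|_k\le C\mu^2(1+k/d)$ for all integers $k\ge1$.

Now use $(1+k/d)^k\le2^k(1+(k/d)^k)$ and $k!\ge(k/e)^k$. Under either measure, for $0\le x\le d/(C\mu^2)$,
$$\mathbb Ee^{xV}\le e^{C_1x\mu^2}+\sum_{k\ge1}(C_1x\mu^2/d)^k\le e^{Cx\mu^2},\tag{8}$$
where $C_1$ is absolute and $C\ge3C_1$.

**Step 5: The divergence.** Let $\mathcal M=\sum_t\langle u_t,\gamma_t\rangle$ and $b=\alpha-1$. Since $\mathbb E_{\mathbb P}e^{2b\mathcal M-2b^2V}=1$, Cauchy–Schwarz gives
$$e^{bD_\alpha(\mathbb P\|\tilde{\mathbb P})}=\mathbb E_{\mathbb P}e^{b\mathcal M+bV/2}\le\big(\mathbb E_{\mathbb P}e^{(2b^2+b)V}\big)^{1/2}.$$
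By (8), $D_\alpha(\mathbb P\|\tilde{\mathbb P})\le C\alpha\mu^2$ in the stated range of $\alpha$. The reverse divergence has the same bound, because $d\tilde{\mathbb P}/d\mathbb P=\exp(-\sum_t\langle u_t,\tilde\gamma_t\rangle+V/2)$.

By data processing, both $D_\alpha(P\|\Pi)$ and $D_\alpha(\Pi\|P)$ are at most $C\alpha\mu^2$. The same holds for $P'$, so (2) proves the Rényi bound.

If $\mu$ is below a small absolute constant, then $\alpha=2$ is admissible and Pinsker's inequality gives the total variation bound. Otherwise that bound is trivial. ∎

## B Proofs of Proposition 1

Every read is $\mathbf w_k^r$ or $\mathbf w_k^{r+1/2}$ for some worker $k$ and integer $r<T$. Fix one of these $2KT$ possibilities, and let $r'=r-1$ or $r'=r$ respectively. The updates $s\in[r,t)$ have $c_{t,s}=-1$, and there are at most $\tau$ of them. For $s<r$, unrolling Algorithm 1 gives
$$c_{t,s}=K(y_s)_{k^s},\qquad y_s=\mathbf A_{s+1}\cdots\mathbf A_{r'}(\mathbf e_k-\mathbf 1/K).$$
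The vector $y_s$ is orthogonal to $\mathbf 1$ and independent of $k^s$. Moreover, $|y_{s-1}|\le|y_s|\le1$ and $\mathbb E|y_s|^2\le\rho^{r-1-s}$.

Take $m=\lceil C\log(2KT/\delta)/(1-\rho)\rceil$. By Markov's inequality, $|c_{t,s}|\le T^{-2}$ for all $s\le r-m$, except with probability $K^2T^4\rho^{m-1}\le\delta/(4KT)$.

For the remaining $s<r$, the variables $(y_s)_{k^s}^2$ lie in $[0,1]$. Given the later iterations, each has conditional mean at most $p_{\max}$. Their sum $\Sigma$ therefore satisfies $\mathbb Ee^\Sigma\le e^{2mp_{\max}}$. Thus
$$\Sigma\le2mp_{\max}+\log(4KT/\delta),$$
except with probability $\delta/(4KT)$.

Take a union bound over the reads. With probability at least $1-\delta$, every read has $\sum_sc_{t,s}^2\le\tau+K^2\Sigma+1$, and its coefficients older than $\tau+m$ are at most $T^{-2}$ in absolute value. Since $p_{\max}\ge1/K$, both quantities are within the claimed lag. ∎

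## C Proofs of Theorem 2 and Proposition 2

**Theorem 2.** On neighboring datasets, let $P,P'$ be the output laws of Algorithm 1 and $Q,Q'$ those of SYNC. Applying (2) twice,
$$D_\alpha(P\|P')\le\tfrac32D_{2\alpha}(P\|Q)+\tfrac32D_{4\alpha}(Q\|Q')+D_{4\alpha}(Q'\|P').$$
Theorem 1 bounds the first and last terms, because $\nu\ge K$.

In the full-batch setting, a round of SYNC is a Gaussian mechanism with sensitivity $2G/n$ and variance $K\sigma^2$. Composing $T/K$ rounds at order $4\alpha$ gives $\epsilon_0=8\alpha TG^2/(N^2\sigma^2)$. ∎

**Proposition 2.** With the stated parameters,
$$\mu\le\frac{\nu\Lambda}T\Big(\sqrt{d(\Lambda+\log2T)}+\frac{N\epsilon}{\sqrt\lambda}+\sqrt{T\log M}\Big).$$
Condition (4) gives $hL\nu\le1$ and $\mu\le\epsilon/(C_2\sqrt\lambda)$, where $C_2$ can be made as large as needed. Truncating the list only decreases $\mu$.

Take $\alpha=1+2\lambda/\epsilon\le3\lambda/\epsilon$. This order is admissible because $\lambda\le d$. Both terms in Theorem 2 are at most $\epsilon/4$, and conversion to DP adds $\epsilon/2$. This proves privacy for each truncation, and hence for their mixture.

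SYNC is gradient descent on $F$ with step $hK\le1/L$ and gradient noise $\mathcal N(0,\sigma^2\mathbf I/K)$. By smoothness, a round starting at $x$ decreases $F$ in expectation by at least
$$\tfrac{hK}2\big(|\nabla F(x)|^2-hL\sigma^2d\big).$$
Summing over the rounds, the randomly stopped output of SYNC satisfies
$$\mathbb E|\nabla F|^2\le\frac{2F_0}{hT}+hL\sigma^2d=\frac{36G\sqrt{LF_0d\lambda}}{N\epsilon}.$$
Theorem 1 and the same conversion give $P(E)\le eQ(E)+\delta$ for all events $E$. Integrating over the events $\{|\nabla F|^2>x\}$ for $0\le x\le G^2$ proves the claim. ∎

## D Proofs of Theorem 3

Let $\mathbf w^0=0$. Within each worker, all records have the same loss.

**Cases I and IV.** Every worker has the Huber loss, whose gradient is the projection of $L\mathbf w$ onto the ball of radius $G$. Take $\mathbf A_t=\mathbf 1\mathbf 1^\top/K$. The second scheduler lets each block of $K/2$ jobs read the average at the start of that block. It differs from SYNC only in staleness.

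First replace the gradient by $L\mathbf w$. With blocks of length $m\in\{K/2,K\}$, a block maps $x$ to $(1-hLm)x+\mathcal N(0,h^2\sigma^2m\mathbf I)$. Hence $\theta^T\sim\mathcal N(0,V_m\mathbf I)$, where
$$V_m=\frac{h\sigma^2}L\cdot\frac{1-(1-hLm)^{2T/m}}{2-hLm}.$$
Every read is a centered Gaussian with variance at most $h\sigma^2/L$ per coordinate. By Gaussian concentration and (5), the probability that some read in either run has norm above $G/L$ is at most
$$2T\exp\big(-G^2/(8hL\sigma^2)\big)\le hL/T.$$
Restoring the Huber loss therefore changes the total variation distances by at most $hL/T$.

Since $1-hLK\le(1-hLK/2)^2$,
$$\frac{V_K}{V_{K/2}}\ge\frac{2-hLK/2}{2-hLK}\ge1+\frac{hLK}4.$$
By [23, Theorem 1.1], for $x\ge0$,
$$\mathrm{TV}\big(\mathcal N(0,\mathbf I_d),\mathcal N(0,(1+x)\mathbf I_d)\big)\ge\tfrac1{100}\min\{1,x\sqrt d\}.$$
This proves Case I, since $T\ge CK$ makes the error $hL/T$ negligible.

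For Case IV, observe the average every $m=K/2$ iterations in the linear model. In a round starting at $x$, the midpoint $x'$ has the same conditional law under both schedulers. It is Gaussian with covariance $s^2\mathbf I$, where $s^2=h^2\sigma^2m$.

Given $x'$, the two endpoints are Gaussian with covariance $s^2\mathbf I$, and their means differ by $hLm(x'-x)$. The Hellinger affinity of one round is thus
$$\mathbb E\exp\Big(-\frac{(hLm)^2|x'-x|^2}{8s^2}\Big)\le\Big(1+\frac{(hLK)^2}{16}\Big)^{-d/2},$$
uniformly in $x$. Over $T/K$ rounds, the affinity is at most $\exp(-h^2L^2KdT/64)$. Total variation is at least one minus the affinity, which proves Case IV.

**Cases II and III.** Put $H=G$ in Case II and $H=\sigma$ in Case III. We use (5) only through $G^2\ge C\sigma^2(1/T+hL)$. We may therefore decrease $L$ until
$$hLK\sqrt T\,H/\sigma\le1.\tag{9}$$

The losses depend only on the first coordinate, so we work in one dimension. Let $m=K/8$. The first $4m$ workers have zero loss. The others form four consecutive groups of size $m$, with gradients
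$$\phi_1(x)=G\cos(Lx/G),\quad\phi_2(x)=G\sin(Lx/G),\quad\phi_3=-\phi_1,\quad\phi_4=-\phi_2 .$$
These satisfy
$$\sum_i\phi_i=0,\qquad\sum_{j<i}\phi_i'\phi_j=GL,\qquad|\phi_i''|\le L^2/G.$$
Under SYNC the gradients cancel, so $\theta^T=h\sigma\sqrt T\,W$ with $W=T^{-1/2}\sum_t\gamma_t\sim\mathcal N(0,1)$.

Both schedulers below average all models at the start of each round. Condition on the past at that time, and let $x$ be the common model. If group $i$ reads $x+\Gamma_i$, the gradients of the round move the average by
$$Y=-hm\sum_i\big[\phi_i(x+\Gamma_i)-\phi_i(x)\big].$$
We claim that, for a value $s$ specified in each case,
$$\mathbb EY\ge\tfrac12h^2m^2LH,\qquad\mathbb EY^2\le C(hKLs)^2.\tag{10}$$
The second inequality follows as soon as $\mathbb E\Gamma_i^2\le s^2$ for all $i$.

*Case II.* Each group reads the average at the moment it starts. Then $\mathbb E\Gamma_i^2\le s^2$ with $s=h(\sigma\sqrt K+KG)$, and
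$$\mathbb E\Gamma_i=-hm\sum_{j<i}\phi_j(x)+\mathcal O(hmLs).$$
Taylor expansion gives
$$\mathbb EY=h^2m^2GL\Big(1+\mathcal O\Big(\frac{Ls}G+\frac{Ls^2}{hKG^2}\Big)\Big).$$
The second error is at most $2(hL\sigma^2/G^2+hLK)$. The square of the first is $hLK$ times the second. Both are small, so (10) holds.

*Case III.* The scheduler picks a group $i$ with $\phi_i'(x)\le-L/\sqrt2$. It also selects those of the first $m$ workers whose $\gamma_t$ is positive. This takes $m+2$ bits, which fit into the binary symbols of iterations $1,\dots,4m$ of the round, counted from zero.

At iteration $4m$, it averages the selected workers together with group $i$. There is no other averaging within the round, and every worker reads its current local model. The nonzero coefficients $c_{t,s}$ all belong to the current round. At most $m$ of them lie in $[3,7]$ and the others equal $-1$, so the lag is at most $8K$.

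Only $\Gamma_i$ can be nonzero. With sums over the first $m$ iterations of the round,
$$4h\sigma\sum(\gamma_t)_+\le\Gamma_i\le8h\sigma\sum(\gamma_t)_+ .$$
Thus $\mathbb E\Gamma_i\ge4h\sigma m/\sqrt{2\pi}$, and $\mathbb E\Gamma_i^2\le s^2$ with $s=h\sigma K$. Taylor expansion gives
$$\mathbb EY\ge h^2m^2L\sigma\big(2/\sqrt\pi-4hLK\sigma/G\big).$$
By (9), $hLK\sigma/G\le\sigma/(G\sqrt T)$, which is small. So (10) holds here too.

*The test.* Sum (10) over the $T/K$ rounds. We obtain
$$\frac{\theta^T}{h\sigma\sqrt T}\ge W+y+\Xi,\qquad y=\frac{hLK\sqrt T\,H}{128\,\sigma}\le1,$$
where $\Xi$ is the normalized sum of the conditionally centered increments $Y$. These increments are orthogonal, so
$$\frac{\mathbb E|\Xi|}y=\mathcal O\Big(\frac s{hH\sqrt{KT}}\Big)=\mathcal O\Big(\frac\sigma{G\sqrt T}+\sqrt{\frac KT}\Big).$$
Our hypotheses make this ratio at most $1/4$.

The standard normal distribution function $\Phi$ takes values in $[0,1]$, is increasing and is $(2\pi)^{-1/2}$-Lipschitz. It also satisfies $\mathbb E\Phi(W+y)=\Phi(y/\sqrt2)$. Using it as a test function gives
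$$\mathrm{TV}\ge\Phi(y/\sqrt2)-\frac12-\frac y{4\sqrt{2\pi}}\ge\frac y{10}.$$
This proves Cases II and III. ∎
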